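# Norm-Agnostic Linear Bandits Without Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gales, Sethuraman and Jun (2022) showed that an optimistic linear bandit algorithm with a decreasing regularizer has low regret without knowing the norm of the unknown parameter. Their proof sorts the rounds into two classes and counts one class with a second determinant argument, which ends in an implicit inequality that must then be solved. We show that none of this is needed. The ordinary log-determinant bound suffices, because the condition that validates the confidence set also absorbs the extra logarithm that the count was meant to remove. The resulting proof is self-contained, and its explicit bound is never larger than the original one. We also prove the companion theorem for a fixed arm set without optimal design theory.

## 1 INTRODUCTION

In round $t$ of a linear bandit problem, a learner picks an arm $x_t$ from a set $\mathcal X_t$ in the unit ball of $\mathbb R^d$. It observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$, where $\theta^*$ is unknown and the noise $\eta_t$ has scale $R$. Performance is measured by

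$$\mathrm{Reg}_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle .$$

The standard algorithm OFUL (Abbasi-Yadkori et al., 2011) needs an upper bound on $S_*=\|\theta^*\|$. The algorithm NAOFUL of Gales et al. (2022) replaces this input by a nonincreasing sequence of regularizers $\lambda_t$. Their main result (Theorem 3 there) is the high-probability bound

$$\mathrm{Reg}_T=O\Big(t_0S_*+Rd\sqrt T\log\frac{T}{\lambda_T}+S_*d\log\frac1{\lambda_T}\Big),\tag{1}$$

where $t_0$ is the first round with $\lambda_tS_*^2\le R^2d$.

The last term is the delicate one. The usual potential argument multiplies $S_*$ by $d\log(1+T/(d\lambda_T))$, and the original proof uses the *elliptical potential count* lemma to remove $T$ from this logarithm. Is such a tool necessary?

It is not. If $S_*\le R\sqrt T$, the unwanted term is already covered by the leading term of (1). If $S_*>R\sqrt T$ and $T\ge t_0$, then $\lambda_TS_*^2\le R^2d$ forces $T/d<1/\lambda_T$, so the horizon disappears from the logarithm. Table 1 shows what this saves.

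| Ingredient in the proof of (1) | Gales et al. | This paper |
|---|---|---|
| Confidence bound and optimism | used | used |
| Log-determinant bound | used | used |
| Partition of the rounds by width | used | not needed |
| Count lemma, with a second Gram matrix (their Lemma 7) | used | not needed |
| Solution of $X\le A\log(1+BX)$ (their Lemma 8) | used | not needed |

*Table 1: The last three ingredients are replaced by the scalar inequalities (7) and (9). The first two are proved in full below.*

Section 3 proves the classical facts, and Section 4 proves (1). Section 5, which is not needed for (1), treats the fixed arm set theorem of Gales et al.

## 2 RELATED WORK

The count lemma comes from Lattimore and Szepesvári (2020, Exercise 19.3), with a precursor in Russo and Van Roy (2013, Proposition 3). Gales et al. (2022) and Kim et al. (2021) refined it. Lee et al. (2024) use it to control the dependence on the norm in logistic bandits.

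Other treatments of rounds with large confidence width do not give (1) by themselves. Zhou et al. (2021) charge these rounds to the ordinary potential, and so pay the reward range times the log-determinant. Our intermediate bound (8) has this known form. Ouhamma et al. (2021) put the candidate arm into the Gram matrix, which changes the algorithm, and they assume a known norm bound. Zhu et al. (2026) add a second potential, $\operatorname{tr}(V^{-1/2})$. Applied here, it costs a power of $1/\lambda_T$ instead of a logarithm.

Nothing in Section 3 is new. Lemma 1 and its proof are from Abbasi-Yadkori et al. (2011, Theorem 1), who use the method of mixtures (de la Peña et al., 2004). Lemma 2 is the elliptical potential lemma in the form familiar from online regression (Azoury and Warmuth, 2001; Vovk, 2001). The triangular structure used in Section 5 is the idea behind the volume estimates of Betke and Henk (1993) and Kumar and Yıldırım (2005).

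Both algorithms, their confidence arguments, the cut at $t_0$, and the determinant-doubling argument for the warmup are due to Gales et al. Our contribution is the observation (9), which we have not seen elsewhere, and the short route to (1) that it opens.

## 3 BACKGROUNDS

**Model.** The arm sets are nonempty compact subsets of the unit ball, and $\mathcal X_t$ may depend on the history before round $t$. For some $R>0$, the noise satisfies

$$\mathbb E[e^{v\eta_t}\mid x_1,\dots,x_t,\eta_1,\dots,\eta_{t-1}]\le e^{v^2R^2/2}\qquad(v\in\mathbb R).$$

We always have $r_t\le 2S_*$.

**Notations.** We write $|A|$ for the determinant and set $\|x\|_A^2=x^\top Ax$. Let

$$V_t=\sum_{s\le t}x_sx_s^\top,\qquad Z_t=\sum_{s\le t}\eta_sx_s .$$

The failure level is $\delta\in(0,1)$. As in Gales et al., $O(\cdot)$ hides the dependence on $\delta$. In the next two lemmas, $A\succ0$ is deterministic and $A_t=A+V_t$.

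**Lemma 1.** *With probability at least $1-\delta$, for all $t\ge0$,*

$$\|Z_t\|_{A_t^{-1}}\le R\sqrt{\log\frac{|A_t|}{|A|\delta^2}} .$$

*Proof.* For each $u\in\mathbb R^d$, the noise condition with $v=\langle u,x_t\rangle/R$ shows that $\exp(\langle u,Z_t\rangle/R-\frac12\|u\|_{V_t}^2)$ is a nonnegative supermartingale starting at 1. By Tonelli's theorem, so is its average over $u\sim N(0,A^{-1})$. Completing the square, this average is

$$\sqrt{\frac{|A|}{(2\pi)^d}}\int e^{\langle u,Z_t\rangle/R-\frac12\|u\|_{A_t}^2}\,du=\sqrt{\frac{|A|}{|A_t|}}\exp\Big(\frac{\|Z_t\|^2_{A_t^{-1}}}{2R^2}\Big).$$

By Ville's inequality, a nonnegative supermartingale starting at 1 ever exceeds $1/\delta$ with probability at most $\delta$. ∎

Section 4 uses this lemma only at fixed times, where Markov's inequality can replace Ville's.

**Lemma 2.** *Let $w_t=\|x_t\|_{A_{t-1}^{-1}}$. Then*

$$\sum_{t=1}^n\frac{w_t^2}{1+w_t^2}\le\log\frac{|A_n|}{|A|}\le d\log\Big(1+\frac1d\sum_{t=1}^n\|x_t\|_{A^{-1}}^2\Big).$$

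*Proof.* A rank-one update gives $|A_t|=(1+w_t^2)|A_{t-1}|$. The first inequality then follows from $z/(1+z)\le\log(1+z)$. The second is the AM–GM inequality for the eigenvalues of $A^{-1/2}A_nA^{-1/2}$. ∎

**Optimism.** Call $x_t$ *optimistic for* $(\hat\theta,W,b)$ if it maximizes $\langle x,\hat\theta\rangle+b\|x\|_{W^{-1}}$ over $\mathcal X_t$. This index is the maximum of $\langle x,\theta\rangle$ over the ellipsoid $\|\theta-\hat\theta\|_W\le b$. If the ellipsoid contains $\theta^*$, then

$$\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle\le\langle x_t,\hat\theta\rangle+b\|x_t\|_{W^{-1}}\le\langle x_t,\theta^*\rangle+2b\|x_t\|_{W^{-1}},$$

and therefore

$$r_t\le 2b\|x_t\|_{W^{-1}}.\tag{2}$$

## 4 THE CHANGING ARM SET

**NAOFUL.** Fix a nonincreasing sequence $\lambda_t>0$ and let $\delta_t=6\delta/(\pi^2t^2)$. In round $t$, pull an arm that is optimistic for $(\hat\theta_{t-1},W_t,b_t)$, where

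$$W_t=\lambda_tI+V_{t-1},\qquad\hat\theta_{t-1}=W_t^{-1}\sum_{s<t}y_sx_s,\qquad b_t=R\sqrt{\log\frac{|W_t|}{\lambda_t^d\delta_t^2}}+R\sqrt d .$$

The pseudocode of Gales et al. omits the factor $\delta$ in $\delta_t$. We follow their Appendix B, which includes it.

**Theorem 3.** *Let $t_0=\min\{t\ge1:\lambda_tS_*^2\le R^2d\}$, with $\min\emptyset=\infty$, and let*

$$L_T=d\log\Big(1+\frac{T}{d\lambda_T}\Big),\qquad B_T=R\sqrt{L_T+2\log(1/\delta_T)}+R\sqrt d .$$

*With probability at least $1-\delta$, NAOFUL satisfies, for all $T\ge1$,*

$$\mathrm{Reg}_T\le 2S_*(t_0-1)+2\big(B_T+R\sqrt{L_T}\big)\sqrt{TL_T}+2S_*d\log\big(1+\lambda_T^{-2}\big).\tag{3}$$

For $\lambda_T\le1/2$ we have

$$L_T\le2d\log\frac T{\lambda_T},\qquad B_T=O\Big(R\sqrt{d\log\frac T{\lambda_T}}\Big),\qquad\log(1+\lambda_T^{-2})\le3\log\frac1{\lambda_T},$$

so (3) gives (1). For larger $\lambda_T$, the logarithms in (1) can be zero or negative. The precise content of (1) is then the explicit inequality in Appendix B of Gales et al., which Remark 1 recovers for every $\lambda_T$.

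As an example, the schedule $\lambda_t=R^2d/t^\alpha$ with fixed $\alpha>0$ has $t_0-1\le S_*^{2/\alpha}$. Up to logarithmic factors, its regret is at most $Rd\sqrt T+S_*d+S_*^{1+2/\alpha}$.

### 4.1 Proof of Theorem 3

**Step 1: confidence.** For each $t$, apply Lemma 1 at time $t-1$ with $A=\lambda_tI$ and level $\delta_t$. Since $\sum_t\delta_t=\delta$, all these bounds hold together with probability at least $1-\delta$. We work on this event.

We have $W_t(\hat\theta_{t-1}-\theta^*)=Z_{t-1}-\lambda_t\theta^*$ and $W_t\succeq\lambda_tI$. Hence, for every $t\ge t_0$,

$$\|\hat\theta_{t-1}-\theta^*\|_{W_t}\le\|Z_{t-1}\|_{W_t^{-1}}+\sqrt{\lambda_t}\,S_*\le b_t.\tag{4}$$

**Step 2: summation.** The rounds before $t_0$ cost at most $2S_*(t_0-1)$, so assume $T\ge t_0$. From now on $t$ ranges over the $n=T-t_0+1$ rounds $t_0,\dots,T$. Put

$$\lambda=\lambda_T,\qquad A_t=\lambda I+\sum_{s=t_0}^tx_sx_s^\top,\qquad w_t=\|x_t\|_{A_{t-1}^{-1}},\qquad g_t=\frac{w_t^2}{1+w_t^2}.$$

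Lemma 2, applied to these rounds, gives

$$\sum_tg_t\le L:=d\log\Big(1+\frac n{d\lambda}\Big).\tag{5}$$

Lemma 2 with $A=\lambda_tI$ also gives $b_t\le B_T$. Since $W_t\succeq A_{t-1}$, (2) and (4) yield

$$r_t\le2B_Tw_t.\tag{6}$$

Average (6) and $r_t\le2S_*$ with weights $1-g_t$ and $g_t$:

$$r_t\le2B_T\frac{w_t}{1+w_t^2}+2S_*g_t\le2B_T\sqrt{g_t}+2S_*g_t.\tag{7}$$

By Cauchy–Schwarz and (5),

$$\sum_tr_t\le2B_T\sqrt{nL}+2S_*L.\tag{8}$$

**Step 3: absorption.** We claim that

$$S_*L\le R\sqrt n\,L+S_*d\log(1+\lambda^{-2}).\tag{9}$$

This is clear if $S_*\le R\sqrt n$. Otherwise $R^2n<S_*^2\le R^2d/\lambda$, where the second inequality holds because $T\ge t_0$. Then $n/d<1/\lambda$, so $L\le d\log(1+\lambda^{-2})$, and (9) holds again.

Substituting (9) into (8) and adding the early rounds gives

$$\mathrm{Reg}_T\le2S_*(t_0-1)+2\big(B_T+R\sqrt L\big)\sqrt{nL}+2S_*d\log(1+\lambda^{-2}).\tag{10}$$

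Since $n\le T$ and $L\le L_T$, this proves (3). ∎

**Remark 1.** Nothing is lost in the constants. Let $K=d\log\big((1+T/\lambda)/\delta_T\big)$. The explicit bound in Appendix B of Gales et al. is

$$2S_*(t_0-1)+2R\big(2\sqrt K+\sqrt{2d}\big)\sqrt{nL}+\frac{4S_*d}{\log2}\log\Big(1+\frac1{\lambda\log2}\Big).$$

Each term of (10) is at most the corresponding term here. For the second term, $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$ gives

$$B_T+R\sqrt L\le2R\sqrt{L_T+\log(1/\delta_T)}+R\sqrt d\le R\big(2\sqrt K+\sqrt d\big).$$

For the third, use $\log(1+\lambda^{-2})\le2\log(1+\lambda^{-1})$.

## 5 THE FIXED ARM SET

Now let $\mathcal X_t=\mathcal X$ for all $t$. The algorithm OLSOFUL of Gales et al. has three stages.

1. If $\mathcal X$ has at most $2d$ arms, let $\mathcal X_0=\mathcal X$. Otherwise, for $i=1,\dots,d$, choose $u_i\ne0$ orthogonal to $v_1,\dots,v_{i-1}$. Let $p_i$ maximize and $q_i$ minimize $\langle u_i,\cdot\rangle$ over $\mathcal X$, and set $v_i=p_i-q_i$. Let $\mathcal X_0$ consist of all the $p_i$ and $q_i$. In either case, pull each arm of $\mathcal X_0$ once, which takes $\omega\le2d$ rounds.
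2. While $\max_{x\in\mathcal X}\|x\|_{V_{t-1}^{-1}}>1$, pull a maximizer. Let $\tau$ be the total length of the first two stages.
3. For $t>\tau$, pull an arm that is optimistic for $(\hat\theta_{t-1},V_{t-1},b'_t)$, where $\hat\theta_{t-1}=V_{t-1}^{-1}\sum_{s<t}y_sx_s$ and

$$b'_t=R\sqrt{\log\frac{|V_{t-1}|}{|V_\tau|\delta^2}}+R\sqrt{d\log4+4\log(1/\delta)} .$$

We assume what is needed for the algorithm to be defined. The set $\mathcal X$ spans $\mathbb R^d$. If it has more than $2d$ arms, it lies in no affine hyperplane, since otherwise the original selection loop never stops. It follows that $\langle u_i,v_i\rangle>0$, $V_\omega\succ0$ and $\tau\ge d$. The first two stages ignore the rewards, so $\tau$ and $V_\tau$ are deterministic once the arbitrary choices are fixed.

**Theorem 4.** *We have $\tau\le2d\log_2(48d^3)$. Let $L'=d\log(T/d)$ and*

$$B'=R\sqrt{L'+2\log(1/\delta)}+R\sqrt{d\log4+4\log(1/\delta)} .$$

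*With probability at least $1-2\delta$, OLSOFUL satisfies $\mathrm{Reg}_T\le2S_*\tau+2B'\sqrt{2TL'}$ for all $T>\tau$.*

For $T\le\max\{\tau,3d\}$ we can use $\mathrm{Reg}_T\le2S_*T$. Thus, for every $T$,

$$\mathrm{Reg}_T=O\big(Rd\sqrt T\,|\log(T/d)|+S_*d\log(2d)\big).$$

This is Theorem 5 of Gales et al., with $\log(2d)$ in place of $\log d$ to cover $d=1$. Their bound on $\tau$ invokes the equivalence theorem of Kiefer and Wolfowitz (1960) and the proof of Theorem 4.2 of Kumar and Yıldırım (2005). We compare determinants directly.

### 5.1 Proof of Theorem 4

**Warmup.** If $\mathcal X_0=\mathcal X$, then $xx^\top\preceq V_\omega$ for every arm, so $\tau=\omega\le 2d$.

Otherwise, scale each $u_i$ so that $\langle u_i,v_i\rangle=1$. The matrix $(\langle u_i,v_j\rangle)_{i,j}$ is triangular with unit diagonal, so $x\mapsto(\langle u_i,x\rangle)_{i\le d}$ is invertible. We bound $\tau$ in these coordinates, which leave the ratios $|V_t|/|V_\omega|$ unchanged. By the choice of $p_i$ and $q_i$, the difference of any two arms now lies in $[-1,1]^d$.

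The matrix $G=\sum_iv_iv_i^\top$ therefore satisfies $|G|=1$ and $G\preceq d^2I$. Apply $(a\pm b)(a\pm b)^\top\preceq2aa^\top+2bb^\top$ to $v_i=p_i-q_i$ and to $x=x_1+(x-x_1)$. This gives

$$G\preceq2dV_\omega,\qquad xx^\top\preceq2(V_\omega+dI)\quad\text{for all }x\in\mathcal X.$$

Each pull in stage 2 at least doubles the determinant. So for any $t\ge\omega$ within the warmup,

$$2^{t-2d}\le\frac{|V_t|}{|V_\omega|}\le(2t)^d\,|I+dV_\omega^{-1}|\le(2t)^d\,|I+2d^2G^{-1}|=(2t)^d\,|G+2d^2I|\le(6d^2t)^d .$$

With $m=t/d$, this gives $2^m\le24d^3m\le48d^3\,2^{m/2}$. Hence $m\le2\log_2(48d^3)$.

**Confidence.** For $t\ge\tau$,

$$\|\hat\theta_t-\theta^*\|_{V_t}=\|Z_t\|_{V_t^{-1}}\le\|Z_t-Z_\tau\|_{V_t^{-1}}+\sqrt2\,\|Z_\tau\|_{(2V_\tau)^{-1}} .$$

Apply Lemma 1 with $A=V_\tau$, once to the rounds after $\tau$ and once to the rounds up to $\tau$. With probability at least $1-2\delta$, for all $t\ge\tau$, the two terms on the right are at most the two terms of $b'_{t+1}$.

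**Regret.** For $t>\tau$ we have $w_t:=\|x_t\|_{V_{t-1}^{-1}}\le\|x_t\|_{V_\tau^{-1}}\le1$. Lemma 2, applied with $A=V_\tau$ to the rounds after $\tau$, gives

$$\frac12\sum_{t=\tau+1}^Tw_t^2\le\log\frac{|V_T|}{|V_\tau|}\le d\log\Big(1+\frac{T-\tau}d\Big)\le L' .$$

In particular, $b'_t\le B'$ for $\tau<t\le T$. By (2) and Cauchy–Schwarz, the rounds after $\tau$ cost at most $2B'\sqrt{2TL'}$. The warmup costs at most $2S_*\tau$. ∎

## 6 CONCLUSION

The regret bound of NAOFUL needs only the confidence and determinant estimates already used for OFUL. The inequality $\lambda_TS_*^2\le R^2d$ serves twice: it makes the confidence set valid, and it shows that the horizon is short whenever the norm term is not already dominated. Step 3 does not bound the number of rounds with large width, so the count lemma keeps its role where that number is itself of interest. It would be useful to know whether the same absorption can replace it in logistic bandits.
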